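# The Perturbation Radius in Two-Party Governance: Uniform Stability versus Exponential Fragility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Ng, Yam and Zheng asked whether a mean field of followers is better served by two competing or by two cooperating leaders. They compared the two regimes in a symmetric scalar linear-quadratic model, and showed that the ranking survives a perturbation of size $\delta$ up to horizons of order $\log(1/\delta)$. We determine how far this perturbation theorem can be improved. We treat open-loop equilibria near symmetric scalar models that satisfy natural size conditions and give the followers different long-run average costs under the two regimes. An explicit spectral quantity $\chi$ decides the matter. If $\chi<0$, as happens whenever the leaders' drift is stable, one neighbourhood serves for all large horizons $T$. If $\chi>0$, then for almost every such model, the largest radius that preserves well-posedness and the ranking is $e^{-\chi T}$ up to polynomial factors. We also construct models meeting all the original hypotheses in which cooperation is better at every horizon. Arbitrarily small perturbations keep them well-posed, yet after a time of order $\log(1/\delta)$ make competition better by any prescribed factor.

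## 1 Introduction

Mean field games describe large populations of weakly interacting players through one representative player; see Bensoussan et al. [3] and Carmona and Delarue [4]. Bensoussan, Chau and Yam [2] added a dominating player, who anticipates the response of the population. With two such leaders, one may ask which relationship between them serves the population better.

Chu et al. [5] studied this question for linear-quadratic models, with competition modelled as a Nash game and cooperation as a Pareto game. Their comparison result [5, Theorem 4.2] concerns symmetric leaders who are unaffected by the followers. Asymmetry and feedback from the followers are reached only through a perturbation result [5, Theorem 4.3]. It bounds the horizon by a multiple of $\log(1/\delta)$, where $\delta$ is the size of the perturbation, so the radius it certifies is exponentially small in $T$.

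In this article we find the true order of that radius for symmetric models in which the followers have a strict long-run preference. Theorem 4.1 identifies a threshold. Below it, the radius does not shrink. Above it, the radius shrinks exponentially for almost every model, at a rate that we compute. Theorem 4.2 shows that the logarithmic horizon is necessary under the full hypotheses of [5], even among perturbations that are well-posed at every horizon. In that example, a vanishingly small stake in the followers' terminal state changes the conduct of competing leaders by an amount of order one.

The role of spectral dichotomy in the long-time behaviour of Riccati equations is classical; see Shayman [10] and Abou-Kandil et al. [1]. Engwerda [7] studied the solvability and convergence of open-loop Nash equilibria through the associated linear system. Salizzoni et al. [9] recently showed that the open-loop Riccati recursion can fail to converge although stabilizing equilibria exist. Turnpike estimates for linear-quadratic games were obtained under structural conditions by Sun and Yong [11] and by Cohen and Jian [6]. We borrow the dichotomy viewpoint from [1, 7, 10], and the use of exponentially weighted norms from Grüne et al. [8]. To our knowledge, the threshold, the exponent and the reversal are new.

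Section 2 states the problem. Section 3 decomposes the symmetric model, and Section 4 presents the main results. Section 5 revisits the numerical examples of [5], and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Setting

We use the scalar model of [5]. The leaders $\gamma=\alpha,\beta$ and the representative follower have states
$$
\begin{aligned}
dx_\gamma&=(A_\gamma x_\alpha+B_\gamma x_\beta+C_\gamma z+D_\gamma v_\gamma)\,dt+\sigma_\gamma dW^\gamma,\\
dx_1&=(A_1x_1+B_1z+C_1x_\alpha+D_1x_\beta+E_1v_1)\,dt+\sigma_1dW^1 .
\end{aligned}
$$
The Wiener processes and the square-integrable initial states $\eta_\alpha,\eta_\beta,\eta_1$ are independent. The mean field term $z$ is the conditional mean of $x_1$ given the leaders' filtration. Write $\gamma'$ for the other leader, and put
$$y_\gamma=x_\gamma-F_\gamma z-G_\gamma x_{\gamma'}-M_\gamma,\qquad y_1=(1-F_1)z-G_1x_\alpha-H_1x_\beta-M_1 .$$
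Let $\bar y_\gamma,\bar y_1$ be the same expressions at time $T$, with barred coefficients. The costs are
$$
\begin{aligned}
J_\gamma&=\mathbb E\Big[\int_0^T(Q_\gamma y_\gamma^2+R_\gamma v_\gamma^2)\,dt+\bar Q_\gamma\bar y_\gamma^2\Big],\\
J_1&=\mathbb E\Big[\int_0^T\big(Q_1(x_1-z+y_1)^2+R_1v_1^2\big)dt+\bar Q_1\big(x_1(T)-z(T)+\bar y_1\big)^2\Big].
\end{aligned}
$$
The running weights are positive, the terminal weights are nonnegative, and $d_\gamma:=D_\gamma^2/R_\gamma$ and $d_1:=E_1^2/R_1$ are positive. In the Nash game $\mathcal N$, each leader minimizes his own cost over open-loop controls. In the Pareto game $\mathcal P$, the leaders minimize $J_\alpha+J_\beta$.

### 2.1 Optimality Systems and the Cost of the Follower

As in [5, Theorems 3.3 and 3.4], the equilibria are those given by the forward-backward optimality systems. Without its noise and martingale terms, the Nash system is
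$$
\begin{aligned}
\dot x_\gamma&=A_\gamma x_\alpha+B_\gamma x_\beta+C_\gamma z-d_\gamma p^\gamma_\gamma,\\
\dot z&=(A_1+B_1)z+C_1x_\alpha+D_1x_\beta-d_1\zeta,\qquad -\dot\zeta=A_1\zeta+Q_1y_1,\\
-\dot p^\gamma&=\begin{pmatrix}A_\alpha&A_\beta\\B_\alpha&B_\beta\end{pmatrix}p^\gamma+\binom{C_1}{D_1}r^\gamma-Q_1\binom{G_1}{H_1}s^\gamma+Q_\gamma y_\gamma\nabla y_\gamma,\\
\dot s^\gamma&=A_1s^\gamma-d_1r^\gamma,\\
-\dot r^\gamma&=(A_1+B_1)r^\gamma+Q_1(1-F_1)s^\gamma+(C_\alpha,C_\beta)p^\gamma-Q_\gamma F_\gamma y_\gamma .
\end{aligned}\tag{1}
$$
Here $p^\gamma=(p^\gamma_\alpha,p^\gamma_\beta)^\top$, and $\nabla$ is the gradient in $(x_\alpha,x_\beta)$. The forward variables $x_\gamma,z,s^\gamma$ start from $\eta_\gamma,\mathbb E\eta_1,0$. At time $T$,
$$\zeta=\bar Q_1\bar y_1,\quad p^\gamma=\bar Q_\gamma\bar y_\gamma\nabla\bar y_\gamma-\bar Q_1\binom{\bar G_1}{\bar H_1}s^\gamma,\quad r^\gamma=\bar Q_1(1-\bar F_1)s^\gamma-\bar Q_\gamma\bar F_\gamma\bar y_\gamma .$$
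For the Pareto game, one sums the equations for $(p^\gamma,s^\gamma,r^\gamma)$ over $\gamma$, and replaces $p^\gamma_\gamma$ in the first line by $p^\alpha_\gamma+p^\beta_\gamma$.

The *homogeneous* system, in which all targets $M,\bar M$ are zero, has the form $-\dot X=\mathbf NX$. Let $\pi$ project onto the forward variables. Let the columns of $\mathbf V$ span the vectors satisfying the homogeneous terminal conditions, with $\pi\mathbf V=I$. For $\mathcal I=\mathcal N,\mathcal P$, set
$$\Xi^{\mathcal I}(\tau)=\det(\pi e^{\tau\mathbf N}\mathbf V).$$
A model is *regular on $[0,T]$* if neither determinant vanishes there. By Radon's lemma [1], this means that the Riccati equations of both games are solvable on $[0,T]$. The stochastic systems then have unique solutions.

Assign to a deterministic solution the cost
$$\int_0^T(Q_1y_1^2+d_1\zeta^2)\,dt+\bar Q_1\bar y_1^2.\tag{2}$$
Let $\ell^{\mathcal I}(T)\ge0$ be the expected cost of the noiseless solution. Let $k^{\mathcal I}_\gamma(T)$ be the cost of the homogeneous solution whose only nonzero initial datum is $x_\gamma(0)=1$. The closed-loop dynamics are linear with additive noise, so the cost formula [5, Theorem 4.1] reads
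$$J_1^{\mathcal I}=J_0(T)+\ell^{\mathcal I}(T)+\sum_\gamma\sigma_\gamma^2\int_0^Tk_\gamma^{\mathcal I}(\tau)\,d\tau .\tag{3}$$
The term $J_0$ is the optimal cost of regulating $x_1-z$, and is the same in both games.

### 2.2 Base Models

Model $\mathbf b_0$ of [5] takes the following form after a fixed rescaling of the $\beta$-leader's variables and of the leaders' costs. Such rescalings change distances between models by bounded factors only.

**Definition 2.1.** A *base model* has zero targets, $C_\gamma=F_\gamma=\bar F_\gamma=0$, $D_1=C_1$, $H_1=G_1$, $\bar H_1=\bar G_1$, and
$$A_\alpha=B_\beta=A,\quad B_\alpha=A_\beta=B,\quad d_\gamma=1,\quad (Q_\gamma,G_\gamma,\bar Q_\gamma,\bar G_\gamma)=(q,G,\bar q,\bar G).$$
We also require
$$|G|,|\bar G|<1,\qquad F_1,\bar F_1<1,\qquad B_1^2<4d_1Q_1(1-F_1).$$

These inequalities follow from the hypotheses of [5, Theorem 4.2]. We impose no sign conditions, and our proofs do not use that theorem.

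As in [5], the distance $\mathcal D$ between two models is the larger of the sup-distance between their coefficients and the mean square distance between their initial states. All coefficients may be perturbed. Constants implied by $\lesssim$ and $\asymp$ do not depend on time, on the horizon or on the perturbation. We write $[a]_+=\max\{a,0\}$.

## 3 Constructions of Solutions

### 3.1 Block Decomposition

For a base model, put $a_\pm=A\pm B$ and $x^\pm=x_\alpha\pm x_\beta$, and define $s^\pm,r^\pm$ likewise. Let
$$p^\pm=p^\alpha_\alpha\pm p^\beta_\beta,\quad \tilde p^\pm=p^\alpha_\beta\pm p^\beta_\alpha,\quad m^\pm=\tfrac12(p^\pm+\tilde p^\pm),\quad n^\pm=\tfrac12(p^\pm-\tilde p^\pm).$$
The Nash system splits into two *dual blocks*, two *leader blocks* and a *follower block*:
$$
\begin{aligned}
-\frac d{dt}\binom{s^\pm}{r^\pm}&=\begin{pmatrix}-A_1&d_1\\Q_1(1-F_1)&A_1+B_1\end{pmatrix}\binom{s^\pm}{r^\pm},\\
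-\frac d{dt}\begin{pmatrix}x^\pm\\m^\pm\\n^\pm\end{pmatrix}&=N_\pm\begin{pmatrix}x^\pm\\m^\pm\\n^\pm\end{pmatrix}+\begin{pmatrix}0\\C_1r^\pm-Q_1G_1s^\pm\\0\end{pmatrix},\qquad N_\pm=\begin{pmatrix}-a_\pm&1&1\\w_1^\pm&a_+&0\\w_2^\pm&0&a_-\end{pmatrix},\\
-\frac d{dt}\binom z\zeta&=\begin{pmatrix}-A_1-B_1&d_1\\Q_1(1-F_1)&A_1\end{pmatrix}\binom z\zeta-\binom{C_1}{Q_1G_1}x^+ .
\end{aligned}\tag{4}
$$
Here $w^\pm=\frac q2(1\mp G)(1-G,1+G)$, and $\bar w^\pm$ is its barred analogue. The terminal conditions are
$$r^\pm=\bar Q_1(1-\bar F_1)s^\pm,\qquad (m^\pm,n^\pm)=\bar w^\pm x^\pm-(\bar Q_1\bar G_1s^\pm,0),\qquad \zeta=\bar Q_1\bar y_1 .$$
The blocks can be solved in the order displayed. The *sector* $X^-$ consists of the variables marked $-$. The sector $X^+$ consists of all the others.

Define
$$\kappa=\sqrt{(A_1+B_1/2)^2+d_1Q_1(1-F_1)},\qquad \nu_z=\kappa-B_1/2>0,\qquad\nu_s=\kappa+B_1/2>0 .$$
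The follower block has eigenvalues $\nu_z,-\nu_s$, and each dual block has eigenvalues $\nu_s,-\nu_z$. The characteristic polynomial of $N_\pm$ is
$$(\lambda+a_\pm)(\lambda-a_+)(\lambda-a_-)-w_1^\pm(\lambda-a_-)-w_2^\pm(\lambda-a_+).$$
Evaluating it at $a_+$ and $a_-$, or factoring it when $B=0$, shows that its roots satisfy
$$\mu_\pm>A+|B|\ge\rho_\pm\ge A-|B|>\rho'_\pm .\tag{5}$$
All these inequalities are strict if $B\neq0$. The first row of $N_\pm$, applied to its Perron vector, gives $\mu_\pm>-a_\pm$. Hence $\mu_\pm>0$.

The Pareto system has the same triangular form, with one dual block. Its leader blocks have the matrices $\begin{pmatrix}-a_\pm&1\\q(1\mp G)^2&a_\pm\end{pmatrix}$ and the terminal slopes $\bar q(1\mp\bar G)^2$. Each has two opposite nonzero eigenvalues, and we put $\mu_{\mathcal P}=\sqrt{a_+^2+q(1-G)^2}$. Thus the middle eigenvalues $\rho_\pm$ occur only under competition.

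One estimate covers all the blocks.

**Lemma 3.1.** Let $N$ be irreducible, with nonnegative off-diagonal entries and simple real eigenvalues, the two largest being $\mu>\rho$. Let $\bar w\ge0$. Then the first entry $u(\tau)$ of $e^{\tau N}(1,\bar w)^\top$ satisfies $u(\tau)\asymp e^{\mu\tau}$ for $\tau\ge0$. For $X=(x,P)$ with $x$ scalar, the problem
$$-\dot X=NX+f,\qquad x(0)=\xi,\qquad P(T)=\bar wx(T)+h$$
has a unique solution. Fix $\theta\in\mathbb R$, and suppose that the data have *rate* $\theta$, meaning $|\xi|\le1$, $|f(t)|\le e^{-\theta t}$ and $|h|\le e^{-\theta T}$. Then
$$|X(t)|\lesssim(1+T)\,e^{[\rho-\theta]_+T}e^{-\hat\theta t},$$
where $\hat\theta$ is the point of $[\rho,\mu]$ nearest to $\theta$. The factor $1+T$ can be omitted if $\rho<\theta<\mu$.

### 3.2 Long-Run Cost of the Follower

On the half-line, the decaying response of the follower block to $x^+=e^{-\mu t}$ satisfies $\zeta=\Gamma z+\phi_\mu x^+$ and $\dot z=-\nu_zz+\psi_\mu x^+$, where
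$$\Gamma=\frac{\nu_s+A_1}{d_1},\qquad\phi_\mu=\frac{C_1\Gamma-Q_1G_1}{\mu+\nu_s},\qquad\psi_\mu=C_1-d_1\phi_\mu .$$
With $z(0)=0$, its running cost integrates to
$$K(\mu)=\frac1{2\mu}\left[Q_1G_1^2+d_1\phi_\mu^2+\frac{2\psi_\mu\big(d_1\Gamma\phi_\mu-Q_1(1-F_1)G_1\big)}{\mu+\nu_z}+\frac{\psi_\mu^2\big(Q_1(1-F_1)^2+d_1\Gamma^2\big)}{\nu_z(\mu+\nu_z)}\right].\tag{6}$$

**Proposition 3.1.** Let $\mathfrak M_0$ be a base model.

1. It is regular at every horizon, and $\ell^{\mathcal N},\ell^{\mathcal P}$ are bounded. As $T\to\infty$, we have $k^{\mathcal N}_\gamma\to K(\mu_+)$ and $k^{\mathcal P}_\gamma\to K(\mu_{\mathcal P})$. Hence
$$\frac{J_1^{\mathcal N}-J_1^{\mathcal P}}T\to\Delta:=(\sigma_\alpha^2+\sigma_\beta^2)\big(K(\mu_+)-K(\mu_{\mathcal P})\big).$$
2. If $\delta=\mathcal D(\mathfrak M,\mathfrak M_0)$ is small enough, then under $\mathfrak M$ the function $\Xi^{\mathcal P}$ has no zero on $[0,\infty)$, the functions $k_\gamma^{\mathcal P}$ are uniformly within $O(\delta)$ of their base values, and $\ell^{\mathcal P}(T)\lesssim1+\delta^2T$.
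3. The first two conclusions of Statement 2 hold for the Nash game if $\max\rho_\pm<\min\{\nu_z,\nu_s\}$. All three hold if $\max\rho_\pm<0$.

The proofs are given in Appendix A.

**Remark 3.1.** Almost every base model has $\Delta\neq0$. Indeed, if $G_1\ne0$, then $K$ is a nonconstant rational function. By the Perron–Frobenius theorem, $\mu_+$ increases strictly with $a_-$, while $\mu_{\mathcal P}$ does not depend on $a_-$.

## 4 Cooperation versus Competition

### 4.1 The Perturbation Radius

**Definition 4.1.** Let $\mathfrak M_0$ be a base model with $\Delta\ne0$. Its *perturbation radius* $\delta^*(T)$ is the supremum of all $\delta\ge0$ with the following property: every model $\mathfrak M$ with $\mathcal D(\mathfrak M,\mathfrak M_0)<\delta$ is regular on $[0,T]$ and satisfies $\Delta\cdot(J_1^{\mathcal N}-J_1^{\mathcal P})>0$ at horizon $T$.

**Theorem 4.1.** Let $\mathfrak M_0$ be a base model with $\Delta\neq0$. Put
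$$\nu=\begin{cases}\min\{\nu_z,\nu_s\},&\Delta>0,\\0,&\Delta<0,\end{cases}\qquad\chi=\max\Big\{\rho_+-\nu,\ \frac{\rho_--\nu}2,\ \rho_--\nu_s\Big\}.$$

1. If $\chi<0$, or equivalently $\max\rho_\pm<\nu$, then $\liminf_{T\to\infty}\delta^*(T)>0$.
2. If $\chi\ge0$, then $\delta^*(T)\gtrsim T^{-7}e^{-\chi T}$ for large $T$.
3. If $\chi>0$ and Conditions (N1)–(N4) of Appendix B.2 hold, then $\delta^*(T)\lesssim Te^{-\chi T}$ for large $T$. These conditions hold for Lebesgue-almost every base model.

By (5), Statement 1 applies whenever the leaders' drift is stable, that is, $A+|B|<0$. On the other hand, $\chi>0$ whenever $A-|B|>\nu$.

Each term of $\chi$ corresponds to a feedback loop. Competing leaders carry a terminal incentive backward in time with amplification $e^{\rho_+T}$. The followers carry the resulting action forward with damping $e^{-\nu T}$, and a perturbation closes the loop. The second term passes through the difference of the leaders and needs two perturbed couplings, which accounts for the factor $1/2$. The third passes through $s^-$.

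A shift of the targets needs no forward leg. It can raise $J_1^{\mathcal N}$ greatly, but by (3) it can lower it only by a bounded amount. This is why $\nu$ depends on the sign of $\Delta$.

In Statement 3, our perturbation reverses the ranking when $\Delta<0$ and $\chi\in\{\rho_+,\rho_-/2\}$. In the other cases it destroys the unique solvability of the Nash system.

### 4.2 A Reversal under the Original Hypotheses

A preference for cooperation can also be reversed with no loss of well-posedness. For $\varepsilon\in(0,\frac14]$ and $\delta\ge0$, put $\kappa=1+\varepsilon$ and define the model $\mathfrak E_{\varepsilon,\delta}$ by
$$
\begin{gathered}
A_\alpha=B_\beta=D_\gamma=R_\gamma=\sigma_\gamma=1,\quad Q_\gamma=\tfrac94,\quad G_\gamma=-\tfrac13,\quad\bar Q_\gamma=2,\quad\bar G_\gamma=-\tfrac12,\\
A_1=-1,\quad B_1=2,\quad C_1=D_1=E_1=R_1=\sigma_1=1,\quad Q_1=\kappa^2,\quad\bar Q_1=\kappa,\\
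B_\alpha=A_\beta=\delta,\qquad\bar F_\alpha=\bar F_\beta=-\delta .
\end{gathered}
$$
All other coefficients and all initial states vanish.

**Theorem 4.2.** There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,\frac14]$:

1. The base model $\mathfrak E_{\varepsilon,0}$ satisfies Assumptions 3.1, 2 and 4.1 of [5] and the sign conditions of [5, Theorem 4.2(1)]. It has $J_1^{\mathcal N}>J_1^{\mathcal P}$ for every $T>0$.
2. There are $\delta_\varepsilon,C_\varepsilon>0$ such that, for $0<\delta\le\delta_\varepsilon$, the model $\mathfrak E_{\varepsilon,\delta}$ is regular at every horizon, and
$$J_1^{\mathcal P}\ge\frac c\varepsilon\,J_1^{\mathcal N}\qquad\text{for all }T\ge C_\varepsilon\log(1/\delta).$$

Taking $\varepsilon<c$ shows that the order $\log(1/\delta)$ of the horizon in [5, Theorem 4.3] cannot be improved under its hypotheses.

In this example the mean field relaxes at the slow rate $\nu_z=\varepsilon$, so each shock is costly to the followers. The coefficient $\bar F_\gamma$ gives the leaders a small stake in the followers' state on the last day. Cooperating leaders respond to it by $O(\delta)$. Competing leaders, when the last day is far enough away, change their response to each shock so that the slow mode is almost cancelled.

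**Remark 4.1.** For these followers, $K$ is strictly decreasing, by (9) below. When $B=0$ we have $\mu_+^2=A^2+q(1-G)$, so $\Delta$ has the sign of $-G$. With $A=1$ we also have $\chi>0$. By continuity, both signs of $\Delta$ occur together with $\chi>0$ on open sets of base models.

## 5 Numerical Studies

After normalization, the examples (Ia) and (Ib) of [5, Section 5.1] have $A=-1$ and $q=1$. Their followers have $A_1=-1.2$, $B_1=F_1=0.2$, $C_1=-G_1=0.1$ and $Q_1=d_1=1$. Evaluating (6) gives the following rounded values.

| | $(B,G)$ | $\mu_+$ | $\mu_{\mathcal P}$ | $K(\mu_+)$ | $K(\mu_{\mathcal P})$ |
|---|---|---|---|---|---|
| (Ia) | $(0.2,-0.2)$ | 1.328 | 1.442 | 0.00625 | 0.00568 |
| (Ib) | $(-0.2,0.2)$ | 1.524 | 1.442 | 0.00533 | 0.00568 |

In both cases $\Delta\ne0$ and $A+|B|=-0.8$. By Theorem 4.1(1), the long-run preference for cooperation in (Ia), and for competition in (Ib), holds on a fixed neighbourhood for all large horizons.

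## 6 Conclusion

For almost every base model, the perturbation radius either stays bounded below or decays at the explicit exponential rate $\chi$. The decay comes from the Nash game alone, since the Pareto game is uniformly stable. We have not determined the exact order of the radius on the exceptional null set, which includes the noiseless models. Feedback equilibria and higher dimensions are also left open.

## Appendix A. Proofs in Section 3

Throughout the appendices, $\|X\|_\theta=\sup_{[0,T]}e^{\theta t}|X(t)|$.

### A.1 Proof of Lemma 3.1

Write $(u,U)(\tau)=e^{\tau N}(1,\bar w)^\top$. By the Perron–Frobenius theorem, $u>0$, $u\asymp e^{\mu\tau}$, and $S:=U/u$ converges exponentially to a limit $S_\infty$. The vector $(1,S_\infty)$ is the Perron vector of $N$.

Partition $N$ and $f$ according to $(x,P)$, and set $\varphi(t)=P(t)-S(T-t)x(t)$. The problem is equivalent to
$$
\begin{aligned}
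-\dot\varphi&=(N_{22}-SN_{12})\varphi+f_2-Sf_1,&\varphi(T)&=h,\\
-\dot x&=(u'/u)x+N_{12}\varphi+f_1,&x(0)&=\xi,
\end{aligned}
$$
with $S$ and $u'/u$ evaluated at $T-t$. This proves existence and uniqueness.

The matrix $N_{22}-S_\infty N_{12}$ has the remaining eigenvalues of $N$, which are simple. Since $S-S_\infty$ is integrable, Grönwall's inequality gives
$$
\begin{aligned}
|\varphi(t)|&\lesssim e^{\rho(T-t)}|h|+\int_t^Te^{\rho(t'-t)}|f(t')|\,dt',\\
|x(t)|&\lesssim e^{-\mu t}|\xi|+\int_0^te^{-\mu(t-t')}\big(|\varphi(t')|+|f(t')|\big)dt' .
\end{aligned}
$$
If $\theta>\rho$, the first bound is $O(e^{-\theta t})$. Otherwise both $\varphi$ and $f$ are $O\big((1+T)e^{(\rho-\theta)T-\rho t}\big)$. Substituting into the second bound completes the proof. ∎

### A.2 Proof of Proposition 3.1

By triangularity, $\Xi^{\mathcal I}$ is the product of the functions $u$ of the blocks, so it is positive. The dual variables vanish. Hence $x^\pm(t)=x^\pm(0)\,u(T-t)/u(T)$, with $u$ taken from the relevant leader block. This is $O(e^{-\mu t})$ and converges to $x^\pm(0)e^{-\mu t}$.

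By Lemma 3.1, the follower block decays at a positive rate, uniformly in $T$. By the equations in A.1, it converges pointwise to its half-line solution. Dominated convergence and (3) now give Statement 1.

Let $\mathcal G$ be the base solution operator with zero initial data. A homogeneous solution under $\mathfrak M$ satisfies
$$X=X_0+\mathcal G\mathcal EX.\tag{7}$$
Here $X_0$ is the base solution with the same initial data, and $\mathcal EX=(f,h)$ satisfies $|f(t)|\lesssim\delta|X(t)|$ and $|h|\lesssim\delta|X(T)|$.

In the Pareto game, some $\theta>0$ lies in the interval $(\rho,\mu)$ of every block. By (5), the same holds in the Nash game if $\max\rho_\pm<\min\{\nu_z,\nu_s\}$. Lemma 3.1 then bounds $\mathcal G$ in $\|\cdot\|_\theta$, uniformly in $T$. For small $\delta$, equation (7) is therefore uniquely solvable at every horizon, and $\|X-X_0\|_\theta\lesssim\delta$. This proves the claims about $\Xi^{\mathcal I}$ and $k^{\mathcal I}_\gamma$. It also bounds the cost produced by the initial states.

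The targets are data of size $O(\delta)$ and rate $0$. In the Pareto game, and in the Nash game if $\max\rho_\pm<0$, the same argument applies with $\theta=0$. The response to the targets is then $O(\delta)$ uniformly, which gives the bound on $\ell^{\mathcal I}$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Theorem 4.1, Statements 1 and 2

*Step 1: the case $\chi<0$.* If $\Delta>0$, then Proposition 3.1, formula (3) and $\ell^{\mathcal N}\ge0$ give
$$J_1^{\mathcal N}-J_1^{\mathcal P}\ge\big(\Delta-O(\delta)-o(1)\big)T,$$
uniformly over models within a small distance $\delta$. If $\Delta<0$, then $\max\rho_\pm<0$, so $\ell^{\mathcal N}\lesssim1+\delta^2T$ and the corresponding upper bound holds. This proves Statement 1.

*Step 2: gains between the sectors.* Let $\chi\ge0$, so that $\nu\le\max\rho_\pm$. Put $\theta=\max\{\rho_-,\nu\}$ and $\theta'=\min\{\theta,\nu_s\}$. By (5),
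$$0\le\nu\le\theta'\le\theta<\min\mu_\pm .$$
Give the base Nash system data of rate $\omega\in\{\nu,\theta\}$, and let $\omega'=\min\{\omega,\nu_s\}$. By Lemma 3.1, the dual variables decay at rate $\omega'$. Now apply the lemma to the $+$ leader block at rate $\omega'$, to the follower block at rate $\nu$, and to the $-$ leader block at rate $\theta$. For the last, use $e^{-\omega't}\le e^{(\theta-\omega')T}e^{-\theta t}$. We obtain
$$\|X^+\|_\nu\lesssim(1+T)^3e^{[\rho_+-\omega']_+T},\qquad\|X^-\|_\theta\lesssim(1+T)^3e^{(\theta-\omega')T}.$$
Measure $X^+$ in $\|\cdot\|_\nu$ and $X^-$ in $\|\cdot\|_\theta$. The part of $\mathcal{GE}$ from sector $j$ to sector $i$ then has norm $\lesssim\delta(1+T)^3g_{ij}$, where
$$g_{++}=e^{[\rho_+-\nu]_+T},\quad g_{+-}=e^{[\rho_+-\theta']_+T},\quad g_{-+}=e^{(\theta-\nu)T},\quad g_{--}=e^{(\theta-\theta')T}.$$
Since $\theta-\theta'=[\rho_--\nu_s]_+$, each of $g_{++},g_{+-},g_{--}$ is at most $e^{\chi T}$. Moreover,
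$$T^{-1}\log(g_{+-}g_{-+})=\max\{\theta-\nu,\ (\theta-\theta')+(\rho_+-\nu)\}\le2\chi .$$
Hence $\|\mathcal{GE}\|\lesssim\delta(1+T)^3e^{\chi T}$ for the norm
$$\|X\|=\|X^+\|_\nu+g_{+-}e^{-\chi T}\|X^-\|_\theta .$$

*Step 3: comparison of the costs.* Let $\delta\le T^{-7}e^{-\chi T}$ with $T$ large. Step 2 applies at every horizon $\tau\le T$. It shows that (7) is uniquely solvable, so the model is regular. For bounded initial data it gives $\|X_0\|\lesssim T^3$ and $\|X-X_0\|\lesssim T^{-1}$.

The cost (2) involves $X^-$ only through terms of size $\delta|X^-|\le\delta e^{\chi T}\|X\|\lesssim T^{-4}$. Thus $y_1,\zeta,\bar y_1$ change by $O(T^{-1})$ uniformly. Consequently $k^{\mathcal N}_\gamma$ changes by $o(1)$, uniformly on $[0,T]$, and the cost produced by the initial states stays bounded.

If $\Delta<0$, the targets are data of rate $\nu=0$. Their response has norm $O(T^{-4})$, so $\ell^{\mathcal N}$ is bounded. In both cases the argument of Step 1 gives Statement 2. ∎

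### B.2 Proof of Theorem 4.1, Statement 3

We use the backward time $\tau=T-t$. If $B\neq0$, the eigenvectors of $N_\pm$ are
$$v_\lambda=\Big(1,\ \frac{w_1^\pm}{\lambda-a_+},\ \frac{w^\pm_2}{\lambda-a_-}\Big).$$
For $\lambda>\nu_z$, the input $x^+=e^{\lambda\tau}$ admits the follower response $z=\hat z(\lambda)e^{\lambda\tau}$, where
$$\hat z(\lambda)=-\frac{C_1(\lambda-A_1)+d_1Q_1G_1}{(\lambda-\nu_z)(\lambda+\nu_s)}.$$
Put $\bar v=(0,1-\bar G,1+\bar G)$. The nondegeneracy conditions are as follows.

- **(N1)** $B,B_1,\bar q,\bar Q_1$ are nonzero, and $\nu_z\notin\{\mu_+,\rho_+\}$.
- **(N2)** Neither of the vectors $v_{\rho'_\pm}$ lies in the span of $(1,0,0)$ and $\bar v$.
- **(N3)** If $\rho_+>\nu_z$, then $\hat z(\mu_+)\ne\hat z(\rho_+)$.
- **(N4)** If $\rho_\pm>\nu_s$, then the dual and leader blocks of that sign have no solution that is $o(e^{\rho_\pm\tau})$ and meets the terminal conditions at $\tau=0$ with $s^\pm=1$.

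Condition (N1) holds almost everywhere, since $\nu_z$ increases strictly with $Q_1$. With the other parameters fixed, (N2) excludes at most two values of $\bar G$. Condition (N3) excludes at most one value of $G_1$, because the denominator of $\hat z$ is increasing on $(\nu_z,\infty)$.

For each sign, (N4) excludes at most one value of $\bar G_1$. Indeed, solutions for two different values have the same dual part, so their difference is a multiple of $e^{\rho'_\pm\tau}v_{\rho'_\pm}$. At $\tau=0$ it equals $x(1,\bar w^\pm)+(0,b,0)$ with $b\ne0$. The last entry of $v_{\rho'_\pm}$ is negative, which forces $x=0$ and then $b=0$, a contradiction. By Fubini's theorem, (N1)–(N4) hold almost everywhere.

Since $(0,\bar w^\pm)$ is parallel to $\bar v$, Condition (N2) implies that
$$(1,\bar w^\pm),\quad\bar v,\quad v_{\rho'_\pm}\quad\text{are linearly independent.}\tag{8}$$

Consider the Nash system, or a decoupled sector of it, with $n$ forward variables and with $\mathbf N,\mathbf V$ polynomial in $\delta$. Suppose that the $n$ largest eigenvalues of $\mathbf N(0)$, counted with multiplicity, exceed all the others. Call them *dominant*, and let $\Lambda$ be their sum. Near $\delta=0$, factor their spectral projection as $\mathbf R\mathbf L$, with $\mathbf L\mathbf R=I$ and both factors real analytic. Set
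$$\mathfrak c(\delta)=\det(\pi\mathbf R)\det(\mathbf L\mathbf V).$$

**Lemma B.1.** Suppose that $\Xi(T,0)\asymp e^{\Lambda_0T}$ with $\Lambda_0<\Lambda$. Suppose also that either $\mathfrak c$ has a simple zero at $0$ (put $j=1$), or $\Xi$ is even in $\delta$ and $\mathfrak c(\delta)=\mathfrak c_2\delta^2+O(\delta^3)$ with $\mathfrak c_2<0$ (put $j=2$). Then, for large $T$, the function $\Xi(T,\cdot)$ has a real zero with $|\delta|\lesssim e^{-(\Lambda-\Lambda_0)T/j}$.

*Proof.* The generator induced by $\mathbf N$ on the $n$-th exterior power has a simple leading eigenvalue $\Lambda(\delta)$. Hence, for some $\iota>0$,
$$\Xi(T,\delta)=\mathfrak c(\delta)e^{\Lambda(\delta)T}+O(e^{(\Lambda-\iota)T})$$
on a complex neighbourhood of $0$, with an analytic remainder. At $\delta=0$ the remainder equals $\Xi(T,0)$, and if $j=2$ its derivative there vanishes. Let $\mathfrak c_j$ be the leading Taylor coefficient of $\mathfrak c$. For $|\delta|\le T^{-2}$, Cauchy's estimates give
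$$\Xi(T,\delta)=\Xi(T,0)+\mathfrak c_j\delta^je^{\Lambda T}(1+o(1)).$$
Choose $\mathfrak c_j\delta^j$ to be a large negative multiple of $e^{-(\Lambda-\Lambda_0)T}$, and apply the intermediate value theorem. ∎

In our applications, $\Lambda_0$ is the sum of the largest eigenvalues of the blocks. The following five cases cover all possibilities.

*Case 1: $\chi=\rho_--\nu_s$.* Set $C_\alpha=C_\beta=\delta$. This adds $2\delta m^\pm$ to $-\dot r^\pm$ and $2\delta z$ to $\dot x^+$, so the sectors remain decoupled. In $X^-$ the dominant eigenvalues are $\mu_-,\rho_-$, and $\Lambda-\Lambda_0=\chi$.

Normalize their eigenvectors by $x^-=1$. Solving the dual equations gives
$$s^-=\frac{2\delta d_1w_1^-}{P(\lambda)}+O(\delta^2),\qquad P(\lambda)=(\lambda-a_+)(\lambda-\nu_s)(\lambda+\nu_z).$$
If $\rho_-<a_+$, then $P(\rho_-)<0<P(\mu_-)$. Otherwise $P$ is positive and strictly increasing on $[\rho_-,\mu_-]$. In either case $\det(\pi\mathbf R)$ has a simple zero.

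At $\delta=0$, consider a solution in $\ker\mathbf L$ that meets the terminal conditions. It is $O(e^{\nu_s\tau})$, so its dual part vanishes by (N4). Its leader part then vanishes too, since it would otherwise grow at rate $\mu_-$. Thus $\det(\mathbf{LV})\neq0$, and Lemma B.1 applies with $j=1$.

*Case 2: $\chi=\rho_+-\nu$ with $\nu=\nu_s<\nu_z$.* Use the same perturbation in $X^+$. The dominant eigenvalues $\mu_+,\rho_+,\nu_z$ are simple by (N1), and $\Lambda-\Lambda_0=\chi$.

The eigenvector for $\nu_z$ has $z=1$ and leader part $O(\delta)$, hence $s^+=O(\delta^2)$. The computation in Case 1 therefore again gives a simple zero of $\det(\pi\mathbf R)$. The proof that $\det(\mathbf{LV})\ne0$ needs one more observation: a nonzero solution confined to the follower block and meeting the terminal condition grows at rate $\nu_z>\nu_s$.

*Case 3: $\chi=\rho_+-\nu$ with $\nu=\nu_z<\nu_s$.* Set $\bar F_\alpha=\bar F_\beta=\delta$. This leaves $\mathbf N$ unchanged and the sectors decoupled. In $X^+$ the dominant eigenvalues are $\mu_+,\rho_+,\nu_s$, and $\Lambda-\Lambda_0=\chi$.

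The dominant subspace has a basis consisting of one vector with $s^+\ne0$ and two with $(x^+,z,s^+)=(1,\hat z(\lambda),0)$, for $\lambda=\mu_+,\rho_+$. So $\det(\pi\mathbf R)\ne0$ by (N3).

The $z$-column of $\mathbf V$ is the sum of a vector in the follower block, the vector $-\delta\bar q\bar v$ in the leader block, and $O(\delta^2)$. The map $\mathbf L$ annihilates the follower block. It therefore suffices to show that no nontrivial combination of $\bar v$ and the other two columns of $\mathbf V(0)$ lies in $\ker\mathbf L$. The coefficient of the $s^+$-column must vanish because $\nu_s$ is dominant. The other two then vanish by (8). Thus $\mathfrak c$ has a simple zero, and Lemma B.1 applies.

*Case 4: $\Delta>0$, and $(\rho_--\nu)/2$ strictly exceeds the other two terms of $\chi$.* Then $\nu=\nu_z<\nu_s$ and $\rho_->\max\{\rho_+,\nu_z\}$. Adding the two strict inequalities also gives $\nu_s>\rho_+$. So the full system has the dominant eigenvalues $\mu_+,\mu_-,\rho_-,\nu_s,\nu_s$, and $\Lambda-\Lambda_0=2\chi$.

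Replace $(G_1,H_1)$ by $(G_1+\delta,G_1-\delta)$, and set $\bar F_\alpha=-\bar F_\beta=\varsigma\delta$ with $\varsigma=\pm1$. Exchanging the leaders shows that $\Xi$ is even in $\delta$. The matrix $\mathbf N$ remains block triangular, with the same diagonal blocks.

The three dominant leader eigenvectors have zero dual part. Their $(x^+,x^-,z)$-components are
$$(1,0,\hat z(\mu_+))\qquad\text{and}\qquad\Big(0,\ 1,\ \frac{-\delta d_1Q_1}{(\lambda-\nu_z)(\lambda+\nu_s)}\Big),\quad\lambda=\mu_-,\rho_- .$$
Two further vectors, whose dual parts are the Perron vectors of the two dual blocks, complete a basis of the dominant subspace. Hence $\det(\pi\mathbf R)$ has a simple zero, and it does not depend on $\varsigma$.

The $z$-column of $\mathbf V$ is as in Case 3, with $-\varsigma\delta\bar q\bar v$ now in the $-$ leader block. Consider a combination of $\bar v$ and the other columns of $\mathbf V(0)$ lying in $\ker\mathbf L$. The coefficients of the $s^\pm$- and $x^+$-columns vanish because $\nu_s$ and $\mu_+$ are dominant. The remaining two vanish by (8). So $\det(\mathbf{LV})=\varsigma b\delta+O(\delta^2)$ with $b\neq0$. For one choice of $\varsigma$, Lemma B.1 applies with $j=2$.

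*Case 5: $\Delta<0$, and $\chi=\rho_+$ or $\chi=\rho_-/2$.* In the first situation, set $\bar M_\alpha=\bar M_\beta=\delta$ and $j=1$. In the second, set $\bar M_\alpha=-\bar M_\beta=\delta$ and $j=2$, and perturb $(G_1,H_1)$ as in Case 4. Drop the sign from $x^\pm,\mu_\pm,\rho_\pm,\rho'_\pm,\bar w^\pm$, and choose $\delta>0$ with $\delta^je^{\rho T}=T$.

The system remains triangular, so it is regular. Its dual variables vanish, and the initial states produce a bounded cost.

Consider the response to the targets with zero initial data. Expand its terminal leader vector as
$$x(T)(1,\bar w)-\delta\bar q\bar v=b_1v_\mu+b_2v_\rho+b_3v_{\rho'} .$$
The vector $(1,\bar w)$ has a nonzero $v_\mu$-component, so we may eliminate $x(T)$. This gives $b_2=b\delta+O(|b_1|)$ and $b_3=O(\delta+|b_1|)$, where $b\ne0$ by (8). The condition $x(0)=0$ now yields
$$x(t)=\delta e^{\rho T}\big(b\,Y(t)+o(1)\big),\qquad Y(t)=e^{-\rho t}-e^{-\mu t},$$
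uniformly on $[0,1]$. Eliminating $z$ from the follower block gives
$$\Big(\frac d{dt}-A_1-B_1\Big)\big(y_1+G_1x^++(j-1)\delta x^-\big)=(1-F_1)(C_1x^+-d_1\zeta).$$
Here $x^+=0$ if $j=2$. Also $(C_1,G_1)\ne(0,0)$, because $\Delta\ne0$.

Suppose that $y_1$ and $\zeta$ were $o(T)$ in $L^2(0,1)$ along a sequence $T\to\infty$. Divide the last equation by $T$ and pass to the limit in distributions. Then $Y$ solves a nontrivial homogeneous linear equation of order at most one with constant coefficients. This is impossible, since $Y(0)=0$ and $Y\not\equiv0$.

Hence $\ell^{\mathcal N}\gtrsim T^2$. By Proposition 3.1, $J_1^{\mathcal P}-J_0\lesssim T$. So $J_1^{\mathcal N}>J_1^{\mathcal P}$ for large $T$, although $\delta\le Te^{-\chi T}$. ∎

### B.3 Proof of Theorem 4.2

*Step 1: the hypotheses of [5].* Let $\delta=0$. Assumption 3.1 of [5] reduces to $4<4\kappa^2$. Conditions 1)–3) of Assumption 4.1 and the sign conditions are immediate. Since $C_1=1$ and $G_1=\bar G_1=0$, Condition 5a) reduces to $A_1+A+B\le0$, which holds.

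For Assumption 2 it suffices to verify Assumption 2A in both games. It asks for a form $\mathbf x^\top\Pi_1\mathbf x+2\mathbf x^\top\Pi_2\mathbf p$ in the forward and backward variables with two properties. The form must be nonincreasing along the homogeneous system, and positive definite on the terminal subspace. Keeping both dual blocks in the Pareto game, as [5] does, take
$$b^2(s^\alpha r^\alpha+s^\beta r^\beta)+b(x^+p^++x^-p^-)+z\zeta ,$$
where $p^\pm=x^\pm-\dot x^\pm$. We have
$$\frac d{dt}(sr)=-(r^2+2sr+\kappa^2s^2),\qquad\frac d{dt}(z\zeta)=-(\zeta^2-2z\zeta+\kappa^2z^2)+x^+\zeta,$$
$$\frac d{dt}(x^\pm p^\pm)=-(p^\pm)^2-q_\pm(x^\pm)^2+O\big(|x^\pm|(|r^\alpha|+|r^\beta|)\big),$$
where $q_\pm=q(1\mp G)$ in the Nash game and $q_\pm=q(1\mp G)^2$ in the Pareto game. As $\kappa>1$, the form is nonincreasing for large $b$. On the terminal subspace, each product is a positive multiple of the square of its forward variable.

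*Step 2: the follower's cost.* Write $x=x^+$, $\phi=\zeta-\kappa z$ and $\psi=\zeta+\kappa z$. With $z(0)=0$, the follower block and its cost become
$$
\begin{gathered}
\phi(t)=\kappa\int_t^Te^{-(2+\varepsilon)(t'-t)}x(t')\,dt',\qquad\psi(t)=e^{-\varepsilon t}\phi(0)+\kappa\int_0^te^{-\varepsilon(t-t')}x(t')\,dt',\\
k=\frac12\int_0^T(\phi^2+\psi^2)\,dt+\frac{\psi(T)^2}{4\kappa}.
\end{gathered}\tag{9}
$$
Thus $k$ is strictly increasing on nonnegative paths $x$.

At $\delta=0$, the Nash response has $p^+=3x$ and $x=e^{-2t}$. The Pareto gain solves $S'=2S-S^2+4$ with $S(0)=9/2$, so it exceeds $1+\sqrt5>3$. The Pareto response therefore satisfies $0<x(t)<e^{-2t}$ for $t>0$. By (3), this proves Statement 1.

From now on, implied constants are absolute unless they carry the subscript $\varepsilon$, and $\delta>0$ is small in terms of $\varepsilon$. For $x=e^{-\sqrt5t}$, formula (9) gives $\psi(t)\gtrsim e^{-\varepsilon t}$ for $t\ge1$. Hence $K(\mu_{\mathcal P})\gtrsim1/\varepsilon$. By Proposition 3.1, $\Xi^{\mathcal P}$ never vanishes under $\mathfrak E_{\varepsilon,\delta}$, and for some $T_\varepsilon$,
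$$J_1^{\mathcal P}\gtrsim T/\varepsilon\qquad\text{for }T\ge T_\varepsilon.\tag{10}$$

*Step 3: the sector $X^-$ of the Nash game.* The sectors remain decoupled. Put
$$h=2\delta z(T),\qquad\bar y^+=\tfrac32x^+(T)+h,\qquad\bar y^-=\tfrac12x^-(T).$$
The terminal conditions are $p^\pm=2\bar y^\pm$, $\tilde p^\pm=\bar y^\pm$ and $r^\pm=\kappa s^\pm+2\delta\bar y^\pm$. The dual equations give
$$r^\pm-\kappa s^\pm=2\delta\bar y^\pm e^{-\varepsilon(T-t)},\qquad\dot s^\pm=-(2+\varepsilon)s^\pm-(r^\pm-\kappa s^\pm).$$
Since $s^\pm(0)=0$, it follows that $|r^\pm|\le4\delta|\bar y^\pm|$.

At $\delta=0$ we have $\rho_-=1<\frac54<\mu_-=\sqrt{5/2}$. Suppose $x^-(0)=0$, and treat $r^-$ and the terms containing $B=\delta$ as forcing. Lemma 3.1 bounds $\|(x^-,m^-,n^-)\|_{5/4}$ by $O(\delta)$ times itself. So this sector is uniquely solvable at every horizon.

*Step 4: the sector $X^+$.* Take $z(0)=s^+(0)=0$, and drop the sign. The leader equations are
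$$\dot x=(1+\delta)x-p,\qquad-\dot p=p+\delta\tilde p+3x+r,\qquad-\dot{\tilde p}=\tilde p+\delta p+x+r .$$
Their eigenvalues $\mu,\rho,\rho'$ are within $O(\delta)$ of $2,1,-2$. In the coordinates $(x,p,\tilde p)$, the eigenvectors $v_1,v_2,v_3$ are within $O(\delta)$ of
$$(1,3,1),\qquad(0,0,1),\qquad(1,-1,-\tfrac13).$$
We normalize $v_1$ by $x=1$ and $v_2$ by $\tilde p=1$. The equation for $p$ shows that the first entry of $v_2$ is $-\delta/3+O(\delta^2)$.

No eigenvalue is near zero, so the forcing $r$ admits a particular solution of size $O(\delta|\bar y|)$. Thus
$$(x,p,\tilde p)=b_1e^{-\mu t}v_1+b_2e^{\rho(T-t)}v_2+b_3e^{\rho'(T-t)}v_3+O(\delta|\bar y|).$$
The two terminal conditions give $b_3=-h/2$ and $b_2=h/12$, each up to an error $O(\delta|h|+|b_1|e^{-\mu T})$. Let $b$ be the first entry of $b_2e^{\rho T}v_2$. Then
$$x(t)=b_1e^{-\mu t}+be^{-\rho t}+O(|h|+|b_1|e^{-\mu T}),\qquad b=-\frac{1+O(\delta)}{36}\,\delta e^{\rho T}h+O(\delta)b_1.\tag{11}$$
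We also have $|b|e^{-\rho T}\lesssim|h|+|b_1|e^{-\mu T}$.

Define the amplitude of the slow mode by
$$Z=b_1L(\mu)+bL(\rho),\qquad L(\lambda)=\frac1{\lambda-\varepsilon}+\frac1{\lambda+2+\varepsilon}.$$
By (9),
$$h=\frac{\delta\psi(T)}\kappa=\delta e^{-\varepsilon T}\int_0^T\big(e^{\varepsilon t}+e^{-(2+\varepsilon)t}\big)x(t)\,dt .$$
Substituting (11) and absorbing the error in $h$ gives
$$h=(1+O_\varepsilon(\delta))\,\delta e^{-\varepsilon T}Z+O_\varepsilon(\delta)\,b_1e^{-\mu T}.$$
Consequently, with $\Theta=(1+O_\varepsilon(\delta))\,\delta^2e^{(\rho-\varepsilon)T}/36>0$,
$$b=-\Theta Z+O_\varepsilon(\delta)b_1,\qquad Z=\frac{L(\mu)+O_\varepsilon(\delta)}{1+\Theta L(\rho)}\,b_1.\tag{12}$$

Now $L(2)/L(1)\le(3+\varepsilon)/(4+\varepsilon)<4/5$. For small $\delta$ we therefore have $|b|\le\frac45|b_1|$ and $|h|=O_\varepsilon(\delta)e^{-\varepsilon T}|b_1|$. By (11), there is an absolute constant $T_0$ such that
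$$|x(0)|\ge|b_1|/6\qquad\text{for }T\ge T_0 .$$
So $x(0)=0$ forces $b_1=h=0$, and then the whole solution vanishes. Horizons $T\le T_0$ are covered by continuity of $\Xi^{\mathcal N}$ in $\delta$. This proves regularity at every horizon.

*Step 5: the cost under competition.* Let $x(0)=1$ and $T\ge T_0$. Then $|b_1|,|b|\le6$, and the remainder in (11) is $O(e^{-\varepsilon T})$. By (9),
$$|\phi(t)|+|\psi(t)-\kappa Ze^{-\varepsilon t}|\lesssim e^{-t/2}+\varepsilon^{-1}e^{-\varepsilon T}.$$
Hence
$$k_\gamma^{\mathcal N}(T)\lesssim1+\varepsilon^{-1}Z^2+\varepsilon^{-2}(1+T)e^{-2\varepsilon T}.$$
By (12), $|Z|\lesssim\min\{1,\delta^{-2}e^{-T/2}\}$. So the integral of $Z^2$ over all horizons $T\ge T_0$ is $O(\log(1/\delta))$.

On $[0,T_0]$, the function $k_\gamma^{\mathcal N}$ is $O_\varepsilon(1)$ by continuity. Comparison with the zero control gives $J_0(T)\lesssim1+T$. Formula (3) now yields
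$$J_1^{\mathcal N}\lesssim T+O_\varepsilon\big(\log(1/\delta)\big).$$
Together with (10), this proves Statement 2. ∎
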